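\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\mathrm{Re}\,}

\title{\LARGE\bf A Square-Root Law for Thermal Noise\\ from Deterministic Equipartitioned States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resistor can be approximated on $[0,\tau]$ by a linear lossless system, and a random initial state then produces Johnson-Nyquist noise. We ask how far the randomness can be removed. The initial state is any state with equal energy per degree of freedom, and statistics are time averages over a window $H\geq\tau$, taken behind a filter of bandwidth $\Omega$. Assume that $\Omega\tau$ is large compared with $(H/\tau)^4$. We show that every sufficiently accurate approximation, whatever its order and its frequencies, has such a state for which the characteristic function of the normalized output at $1$ misses the Gaussian value by at least a constant times $\sqrt{\tau/H}$. A detuned version of the approximation of Sandberg, Delvenne, and Doyle attains this order. The same law holds for their class of dissipative systems with memory, with constants that depend on the system.
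\end{abstract}

\section{Introduction}

A system that conserves energy can look dissipative for a long time. The oscillator models of statistical mechanics, such as \cite{FKM}, rest on this fact, and Sandberg, Delvenne, and Doyle \cite{SDD,SDD2} gave it a control-theoretic form. They approximate a dissipative linear system on an interval $[0,\tau]$ by a lossless one, and they obtain Johnson-Nyquist noise by drawing the initial state at random. They single out the justification of this randomness as the main issue left open.

In this paper, we determine how much of the noise survives when the initial state is not random. The energies of the modes are conserved, so something must be assumed about them, and we assume equipartition. We assume nothing about the phases. The only statistics are time averages over a window $[0,H]$, and we measure the distance to Gaussian noise by the characteristic function. The main result is a lower bound: for $\tau$ large compared with $(H/\tau)^4\geq1$, in units of the response time of the detector, every sufficiently accurate lossless approximation has a state with error at least of order $\sqrt{\tau/H}$. The approximation in \cite{SDD} is far from this bound, since its error does not tend to zero with $H$. We show that a small shift of its frequencies makes it optimal up to a constant.

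The free output is a sum of sinusoids, and the value distribution of such sums has a long history. Kac \cite{Kac} treats rationally independent frequencies and lets $H\to\infty$ first. Erd\H os \cite{Erdos} allows arbitrary phases, but his frequencies are much too sparse to model a resistor. For harmonic frequencies, Salem and Zygmund \cite{SZ} treat almost all signs; see \cite{AP} for refinements. Random frequencies with fixed phases are studied in \cite{Berkes,Fukuyama,BBR}. The closest lower bound we know is due to Bobkov and G\"otze \cite{BG}: if a cosine sum with integer frequencies has a Gaussian limit, then it loses a fraction of its variance at least equal to the density of the frequencies. Here that density is of order $\tau/H$, and we show that the true obstruction is its square root. A square-root law, uniform in the coefficients, is known for matrices with independent Gaussian entries \cite{BM}. In our problem the time samples are not independent, and the lower bound must hold for every design, not only for a random one.

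The results are for scalar linear systems. The good frequencies are shown to exist but are not given explicitly. The lower bounds carry over to the Wasserstein distance, but we prove the matching rate only for characteristic functions.

Section~\ref{sec:def} sets up the problem and states two estimates for sums of sinusoids. Section~\ref{sec:res} applies them to resistors and Johnson-Nyquist noise, and Section~\ref{sec:mem} to systems with memory. The two estimates are proved in the appendices.

\section{Lossless/Causal Systems with Deterministic Initial States}
\label{sec:def}

\subsection{Equipartition and the noise defect}
As in \cite{SDD}, a \emph{lossless/causal system} is
\[
\dot x=Jx+Bu,\qquad y=B^Tx,
\]
with $J=-J^T$, $(J,B)$ controllable, and $u,y$ scalar. The eigenvalues $\pm j\omega_l$ of $J$ are then simple. The state space splits into orthogonal modes, of dimension two if $\omega_l>0$ and one if $\omega_l=0$. The impulse response is
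\[
B^Te^{Jt}B=\sum_l b_l^2\cos\omega_lt=\int e^{j\omega t}\,d\rho(\omega),
\]
where $b_l$ is the length of the component of $B$ in mode $l$, and $\rho$ is a symmetric measure.

\begin{definition}
The system approximates the resistor $y=ku$, $k>0$, with \emph{accuracy} $\epsilon$ on $[0,\tau]$ if, from $x(0)=0$,
\begin{equation}
|y(t)-ku(t)|\leq k\epsilon\left(|\dot u(t)|+|\dot u(0)|+\|\ddot u\|_{L_1[0,t]}\right)
\label{eq:acc}
\end{equation}
for all $t\in[0,\tau]$ and all $u\in\mathcal C^2[0,\tau]$ with $u(0)=0$.
\end{definition}

\begin{definition}
A state is \emph{equipartitioned} at temperature $T>0$ if its energy $\frac12x^Tx$ in each mode is $T/2$ times the dimension of the mode.
\end{definition}

From such a state, the free output is a sum of terms $\sqrt{2T}b_l\cos(\omega_lt+\theta_l)$ with arbitrary phases, plus a constant of arbitrary sign if $J$ is singular. A \emph{filter} is a continuous function $F(j\omega)=\overline{F(-j\omega)}$ that is $O(1/|\omega|)$ at infinity. The filtered free output, in steady state, is $y_F(t)=B^TF(J)e^{Jt}x(0)$.

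Johnson-Nyquist noise is Gaussian white noise of intensity $2kT$. Behind $F$ it has variance $(kT/\pi)\int|F|^2d\omega$. For the low-pass filter $F_0(s)=\Omega/(s+\Omega)$ this is $kT\Omega$, so
\begin{equation}
z(t)\triangleq y_{F_0}(t)/\sqrt{kT\Omega}
\label{eq:z}
\end{equation}
ought to look standard Gaussian. We write $\av\psi=\frac1H\int_0^H\psi(t)\,dt$.

\begin{definition}
The \emph{noise defect} of the system is
\[
\Delta(H)\triangleq\sup\left|\av{\cos z}-e^{-1/2}\right|,
\]
where the supremum is over all equipartitioned initial states.
\end{definition}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless we say otherwise.

\begin{example}
\label{ex:KN}
The system $K_N$ of \cite{SDD} has frequencies $l\pi/\tau$, $0\leq l\leq N$, with $b_0^2=k/\tau$ and $b_l^2=2k/\tau$. Its accuracy is $2\tau/(\pi^2N)$. For every equipartitioned state, the average of $y(s+t)y(s)$ over a period in $s$ is $T$ times the impulse response, as the fluctuation-dissipation theorem requires.

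Nevertheless, choose the phases so that $z=\sum_l\alpha_l\cos(l\pi t/\tau)$ with $\alpha_l>0$. The $\alpha_l$ are at most $2(\Omega\tau)^{-1/2}$ and decrease for $l\geq1$. Summation by parts gives $|z(t)|\leq C(\Omega\tau)^{-1/2}/|\sin(\pi t/2\tau)|$. Since $1-\cos z\leq\min\{2,z^2\}$,
\[
\Delta(H)\geq1-e^{-1/2}-C(\Omega\tau)^{-1/2}\qquad\text{for all }H\geq\tau.
\]
The output is a pulse train, and longer observation does not help.
\end{example}

\subsection{Sums of sinusoids}
The first estimate needs no assumption on the arithmetic or the spacing of the frequencies.

\begin{proposition}
\label{prop:lower}
Fix $0<\nu_1<\nu_2$ and $M\geq1$. There are $c,C$, depending only on these numbers, with the following property. Let $H\geq\tau\geq C(H/\tau)^4$, and let $z(t)=\sum_l\alpha_l\cos(\omega_lt+\theta_l)$ be a finite sum with $\alpha_l,\omega_l\geq0$. Assume that the terms with $\omega_l\in[\nu_1,\nu_2]$ and $\alpha_l^2\leq M/\tau$ have $\sum\alpha_l^2\geq1/M$. Then there are phases, with $\theta_l\in\{0,\pi\}$ if $\omega_l=0$, such that
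\[
\left|\av{\cos z}-e^{-1/2}\right|\geq c\sqrt{\tau/H}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For complex amplitudes $\zeta=(\zeta_l)$, put
\[
y_l(t)=\re\zeta_le^{j\omega_lt},\qquad y_\zeta=\sum_ly_l,\qquad V(\zeta)=\frac12\sum_l|\zeta_l|^2.
\]

\begin{proposition}
\label{prop:upper}
Fix $0<d\leq1/4$ and $M\geq1$. Let $\tau\geq1$ and $\omega_*=\pi/(2\tau)$. Let $a_1,\ldots,a_N\geq0$ satisfy $a_l^2\leq M/\tau$ and $\sum a_l^2\leq M$. There are frequencies with $|\omega_l-l\omega_*|\leq d\omega_*$ such that
\[
\left|\av{e^{jy_\zeta}}-e^{-V(\zeta)/2}\right|\leq e^{C\lambda^4}\left(\sqrt{\tau/H}+\tau^{-1/2}\right)
\]
for all $H\geq\tau$, all $\lambda\geq1$, and all $\zeta$ with $|\zeta_l|\leq\lambda a_l$. Here $C$ depends only on $d$ and $M$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Noise in Approximations of Dissipative Memoryless Systems}
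\label{sec:res}
In the proofs of this section we choose units so that $k=T=\Omega=1$.

\subsection{A lower bound}
\begin{theorem}
\label{thm:lower}
Let $h=\max\{1,H/\tau\}$ and assume $\Omega\tau\geq Ch^4$. Every lossless/causal system that approximates the resistor on $[0,\tau]$ with accuracy $\epsilon\leq c/(\Omega^2\tau)$ satisfies
\[
\Delta(H)\geq c\,h^{-1/2}.
\]
\end{theorem}

We must show that a good approximation has many weak modes, and we do so by applying tone bursts. Let $v(t)=\sin^2(\pi t/\tau)$ on $[0,\tau]$ and $v=0$ elsewhere. Let $P=|\hat v|^2/(2\pi\|v\|_{L_2}^2)$, where $\hat v(\omega)=\int v(t)e^{-j\omega t}dt$. Then $P$ is an even probability density, with
\begin{equation}
P(\omega)\leq C\tau(1+\tau|\omega|)^{-6},\qquad P(\omega)\geq c_1\tau\quad\text{for }|\omega|\leq1/\tau.
\label{eq:P}
\end{equation}
Suppose that $\tau\geq1$ and that a positive measure $\rho'$ satisfies
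\begin{equation}
\rho'([\omega,\omega+1/\tau])\leq C(1+\omega^2)/\tau\qquad\text{for all }\omega.
\label{eq:light}
\end{equation}
If $I'$ is a compact interval in the interior of an interval $I$, then
\begin{equation}
\rho'(I)\geq\int_{I'}P*\rho'\,d\omega-C\tau^{-5},
\label{eq:mass}
\end{equation}
with $C$ depending on $I,I'$ and the constant in (\ref{eq:light}). Indeed, on $I'$ the part of $\rho'$ outside $I$ contributes at most $C\sum_{i\geq c\tau}i^{-6}(1+i^2/\tau^2)$ to $P*\rho'$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The set of equipartitioned states is invariant, so $\Delta(H)\geq\Delta(pH)$ for every integer $p\geq1$. Hence we may assume $H\geq\tau$.

Apply the inputs $v(t)\cos\omega t$ and $v(t)\sin\omega t$, each from the zero state, and add the two values of the work $\int_0^\tau yu\,dt$. For the lossless system the sum is
\[
\frac12\int|\hat v(\nu-\omega)|^2d\rho(\nu)=\pi\|v\|_{L_2}^2(P*\rho)(\omega).
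\]
For the resistor it is $\|v\|_{L_2}^2=3\tau/8$. By (\ref{eq:acc}), the two differ by at most $C\epsilon\tau^2(\omega^2+\tau^{-2})$. If $\epsilon\tau$ is small enough, then
\[
|\pi(P*\rho)(\omega)-1|\leq(1+\omega^2)/4\qquad\text{for all }\omega.
\]
By (\ref{eq:P}), $\rho$ satisfies (\ref{eq:light}). Then (\ref{eq:mass}), with $I'=[1/2,1]$ and $I=[1/4,2]$, gives $\rho(I)\geq c$. The amplitudes of $z$ at frequencies in $I$ satisfy $\alpha_l^2=4\rho(\{\omega_l\})|F_0(j\omega_l)|^2$, so Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{remark}
In \cite{SDD}, all experiments take place within the recurrence time $\tau$. For such windows, Theorem~\ref{thm:lower} bounds the defect below by an absolute constant, even if the order is as large as Avogadro's number. Some assumption on the phases is then indispensable.
\end{remark}

\subsection{Detuned approximations}
Proposition~\ref{prop:upper} moves the frequencies off a regular grid. The next lemma shows that the resistor can be recovered by adjusting the weights.

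\begin{lemma}
\label{lem:quad}
There is an absolute $d\in(0,1/4]$ with the following property. Let $\omega_*=\pi/(2\tau)$ and $\omega_l=(l+d_l)\omega_*$, $l\in\mathbb Z$, where $d_{-l}=-d_l$ and $|d_l|\leq d$. Then there are weights $w_l=w_{-l}\in[1/2,3/2]$ such that
\begin{equation}
\frac{\omega_*}{2\pi}\sum_lw_l\hat f(\omega_l)=f(0),\qquad
|\hat f(\omega_l)|\leq C\sum_i\frac{|\hat f(i\omega_*)|}{(1+|i-l|)^3},
\label{eq:quad}
\end{equation}
for every continuous $f$ supported in $[-\tau,\tau]$ with $\sum_i|\hat f(i\omega_*)|<\infty$. Moreover, $|\sum_{l\in I}(w_l-1)|\leq C$ for every finite interval $I$ of integers.
\end{lemma}
\begin{proof}
Fix a smooth even $\varphi$, supported in $(-\pi,\pi)$ and equal to one on $[-\pi/2,\pi/2]$. Expand
\[
\varphi(s)(e^{jd_ls}-1)e^{jls}=\sum_iD_{il}e^{jis},\qquad|s|\leq\pi.
\]
The $D_{il}$ are real, $D_{-i,-l}=D_{il}$, and $\sum_iD_{il}=0$. Three integrations by parts give $|D_{il}|\leq Cd(1+|i-l|)^{-3}$. Choose $d$ so that all row and column sums of $|D_{il}|$ are at most $1/3$. Let $w$ be the bounded solution of $w+Dw=\mathbf1$. It is symmetric, and $|w_l-1|\leq1/2$.

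Setting $s=-\omega_*t$ and integrating against $f$, we get
\[
\hat f(\omega_l)=\hat f(l\omega_*)+\sum_iD_{il}\hat f(i\omega_*).
\]
This gives the inequality in (\ref{eq:quad}). It also gives $\sum_lw_l\hat f(\omega_l)=\sum_i\hat f(i\omega_*)$, which is $2\pi f(0)/\omega_*$ by the Fourier series of $f$ on $[-2\tau,2\tau]$. Finally,
\[
\sum_{i\in I}(1-w_i)=\sum_{i\in I,\,l\notin I}D_{il}w_l-\sum_{i\notin I,\,l\in I}D_{il}w_l,
\]
and both sums are bounded by $C\sum_{r\geq1}r^{-2}$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\Omega\tau\geq1$ and $N\geq(\Omega\tau)^2$. There is a lossless/causal system of order $2N+1$ that approximates the resistor on $[0,\tau]$ with accuracy $6\tau/(\pi^2N)$ and satisfies
\[
\Delta(H)\leq C\left(\sqrt{\tau/H}+(\Omega\tau)^{-1/2}\right)\qquad\text{for all }H\geq\tau.
\]
\end{theorem}
\begin{proof}
Put $a_l^2=(3/\tau)|F_0(j(l-\frac14)\omega_*)|^2$. Then $a_l^2\leq3/\tau$ and $\sum a_l^2\leq6$. Take $\omega_1,\ldots,\omega_N$ from Proposition~\ref{prop:upper}, with $d$ as in Lemma~\ref{lem:quad}. Set $d_l=0$ for $l>N$ and take the weights from the lemma. Our system has frequencies $0,\omega_1,\ldots,\omega_N$ and
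\[
b_0^2=\frac{w_0}{2\tau},\qquad b_l^2=\frac{w_l}{\tau}.
\]

To find its accuracy, let $f(r)=u(t-|r|)$ for $|r|\leq t$ and $f(r)=0$ otherwise. Two integrations by parts, as in \cite{SDD}, give $|\hat f(\omega)|\leq2U/\omega^2$, where $U$ is the bracket in (\ref{eq:acc}). By (\ref{eq:quad}),
\[
|u(t)-y(t)|=\frac1{4\tau}\Big|\sum_{|l|>N}w_l\hat f(\omega_l)\Big|
\leq\frac{6\tau U}{\pi^2}\sum_{l>N}\frac1{(l-\frac14)^2}\leq\frac{6\tau U}{\pi^2N}.
\]

Now let the state be equipartitioned, and let $F$ be a filter with $|F|\leq\lambda|F_0|$, $\lambda\geq1$. Then $y_F$ is a sum $y_\zeta$ with $|\zeta_l|\leq\lambda a_l$, plus a constant of size at most $\lambda\tau^{-1/2}$. Hence
\begin{equation}
\left|\av{e^{jy_F}}-e^{-V_F/2}\right|\leq e^{C\lambda^4}\left(\sqrt{\tau/H}+\tau^{-1/2}\right),\qquad V_F=\int|F|^2d\rho.
\label{eq:allF}
\end{equation}
By the last claim of Lemma~\ref{lem:quad},
\begin{equation}
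\left|\rho(I)-|I|/\pi\right|\leq C/\tau\qquad\text{for all intervals }I\subset[-N\omega_*,N\omega_*].
\label{eq:flat}
\end{equation}
Integration by parts gives $|V_{F_0}-1|\leq C/\tau+C\tau/N\leq C/\tau$, and the bound on $\Delta$ follows.
\end{proof}

For $N\geq C(\Omega\tau)^2$, this system is accurate enough for Theorem~\ref{thm:lower}. Thus, in the range $1\leq H/\tau\leq c(\Omega\tau)^{1/4}$, the smallest defect among the approximations in that theorem is $\sqrt{\tau/H}$ up to absolute constants.

\subsection{Johnson-Nyquist noise}
Suppose an experiment starts at a time $s$ that is uniform on $[0,H]$. By linearity and time invariance, the output during the next $\tau$ units of time is $ku$, up to the error (\ref{eq:acc}), plus the free output. We can now say when the free output can be Gaussian white noise.

\begin{corollary}
Fix $k,T>0$, and let $\tau_i\to\infty$ and $H_i>0$. The following are equivalent.
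\begin{enumerate}
\item[(a)] $H_i/\tau_i\to\infty$.
\item[(b)] There are lossless/causal approximations of the resistor, with accuracy $o(1/\tau_i)$ on $[0,\tau_i]$, with the following property. For every sequence of equipartitioned states and every filter $F$, the variable $y_F(s)$, with $s$ uniform on $[0,H_i]$, converges in distribution to a centered Gaussian of variance $(kT/\pi)\int|F|^2d\omega$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (a) fails, Theorem~\ref{thm:lower} contradicts (b) along a subsequence. If (a) holds, use the systems of Theorem~\ref{thm:upper} with $N=\lceil\tau_i^3\rceil$. Every real multiple of $F$ is bounded by some $\lambda|F_0|$, so (\ref{eq:allF}) applies to it. By (\ref{eq:flat}) and the decay of $F$, we have $V_F\to\frac1\pi\int|F|^2d\omega$. So the characteristic functions converge.
\end{proof}

Filters form a linear space that is closed under delays. Hence (b) includes joint convergence for finitely many filters and times, and it gives the heat bath of \cite{SDD} without a random initial state.

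\section{Noise in Approximations of Dissipative Systems with Memory}
\label{sec:mem}
Let $G$ be dissipative, with impulse response $g\neq0$. As in \cite[Theorem~1]{SDD}, assume $g\in L_1\cap L_2(0,\infty)$ and $g'\in L_1(0,\infty)$. Then $S(\omega)=\frac1\pi\int_0^\infty g(t)\cos\omega t\,dt$ is bounded and nonnegative, and $g(|t|)=\int e^{j\omega t}S(\omega)\,d\omega$. The fluctuation-dissipation theorem predicts noise of finite variance $Tg(0)>0$. No filter is needed, and we define $\Delta(H)$ with $z=y/\sqrt{Tg(0)}$ in place of (\ref{eq:z}).

\begin{theorem}
There are $c,C,\epsilon_0>0$, depending only on $g$, such that the following hold.
\begin{enumerate}
\item[(a)] Let $H\geq\tau\geq C(H/\tau)^4$. Every lossless/causal system whose impulse response $g_\tau$ satisfies $\|g-g_\tau\|_{L_2[0,\tau]}\leq\epsilon_0$ has $\Delta(H)\geq c\sqrt{\tau/H}$.
\item[(b)] For every $\epsilon>0$ and all sufficiently large $\tau$, there is a lossless/causal system with $\|g-g_\tau\|_{L_2[0,\tau]}\leq\epsilon$ and $\Delta(H)\leq C(\sqrt{\tau/H}+\tau^{-1/2})$ for all $H\geq\tau$.
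\end{enumerate}
\end{theorem}
\begin{proof}
(a) The transform $\hat P$ is bounded by one, vanishes outside $[-\tau,\tau]$, and tends to one pointwise as $\tau\to\infty$. By Plancherel's theorem, $\|P*\rho-S\|_{L_2}\leq\epsilon_0$ for large $\tau$.

Cut the frequency axis into cells $E$ of length $1/\tau$. Call $E$ heavy if $c_1\tau\rho(E)>2\|S\|_{L_\infty}$. On a heavy cell, (\ref{eq:P}) gives $P*\rho-S\geq c_1\tau\rho(E)/2$. So $\sum_{E\text{ heavy}}\tau\rho(E)^2\leq C\epsilon_0^2$. By (\ref{eq:P}) and Young's inequality, the heavy cells contribute at most $C\epsilon_0$ to $P*\rho$ in $L_2$. The restriction $\rho'$ of $\rho$ to the other cells therefore satisfies both (\ref{eq:light}) and $\|P*\rho'-S\|_{L_2}\leq C\epsilon_0$.

Choose compact intervals $I'\subset I\subset(0,\infty)$ as in (\ref{eq:mass}), with $\int_{I'}S>0$. For small $\epsilon_0$ and large $\tau$ we get $\rho'(I)\geq c$. Proposition~\ref{prop:lower} applies.

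(b) Let $g_1(t)=g(|t|)\max\{0,1-|t|/\tau\}=\int e^{j\omega t}S_1(\omega)\,d\omega$. Then $S_1$ is a Fej\'er mean of $S$, so $0\leq S_1\leq\|S\|_{L_\infty}$. We use Lemma~\ref{lem:quad} with $2\tau$ in place of $\tau$. A continuous periodic function with nonnegative Fourier coefficients has an absolutely convergent Fourier series, so $\omega_*\sum_iS_1(i\omega_*)=g(0)$. Applying (\ref{eq:quad}) to the translates of $g_1$ gives
\[
g_1(t)=\omega_*\sum_lw_lS_1(\omega_l)e^{j\omega_lt},\qquad|t|\leq\tau.
\]
It also gives $\omega_*w_lS_1(\omega_l)\leq s_l$, where the numbers $s_l$ do not depend on the detuning, $s_l\leq C/\tau$, and $\sum s_l\leq C$.

Choose $N$ with $\sum_{|l|>N}s_l\leq1/\tau$, and let $g_\tau$ be the sum over $|l|\leq N$. After zero terms are dropped, it has a lossless/causal realization. We have $|g_\tau-g_1|\leq1/\tau$ on $[0,\tau]$, and $g_1\to g$ in $L_2(0,\infty)$. This gives the required approximation and $|g_\tau(0)-g(0)|\leq1/\tau$. Now choose the frequencies by Proposition~\ref{prop:upper}, with $2\tau$ in place of $\tau$ and $a_l^2=4s_l/g(0)$. The constant term of $z$ is $O(\tau^{-1/2})$, so the bound follows for $H\geq2\tau$. For smaller $H$ it is trivial.
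\end{proof}

\section{Conclusions}
We replaced the random initial state of a lossless approximation by an arbitrary equipartitioned state. In the limit of long recurrence times, Gaussian noise can be guaranteed if and only if the observation window is much longer than the recurrence time, and the best error in the characteristic function is of order $\sqrt{\tau/H}$. This is a trade off between dissipation and fluctuation: the longer a linear lossless system imitates a dissipative one, the longer one must wait before its phases cease to matter.

\appendix
\section{Preliminaries}
Write $\|\psi\|^2=\av{|\psi|^2}$ and $\tilde\psi(\omega)=\av{\psi e^{j\omega t}}$. If the real numbers $\nu_l$ are at least $\gamma$ apart, the inequality of Montgomery and Vaughan \cite{MV} states that
\begin{equation}
\Big|\,\big\|\textstyle\sum_l\zeta_le^{j\nu_lt}\big\|^2-\sum_l|\zeta_l|^2\Big|\leq\dfrac{2\pi}{\gamma H}\sum_l|\zeta_l|^2.
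\label{eq:MV}
\end{equation}
If $\gamma H\geq1/2$, duality gives
\begin{equation}
\sum_l|\tilde\psi(\nu_l)|^2\leq C\|\psi\|^2.
\label{eq:bessel}
\end{equation}
We also use the Poincar\'e inequality: an $L$-Lipschitz function of independent standard Gaussians, or of independent uniform angles, has variance at most $L^2$.

We often replace $e^{jy_\zeta}$ by the product
\[
\Pi_\zeta(t)\triangleq\prod_l(1+jy_l(t)),
\]
a device from the central limit theory of lacunary series and martingales \cite{SZ47,McLeish}.

\begin{lemma}
\label{lem:prod}
Let the $\omega_l$ be at least $\gamma$ apart, with $\gamma H\geq1/2$. If $|\zeta_l|\leq a$ and $\sum|\zeta_l|^2\leq\sigma^2$, then $|\Pi_\zeta|\leq e^{\sigma^2/2}$ and
\[
\av{|\Pi_\zeta-e^{V(\zeta)/2+jy_\zeta}|}\leq Cae^{\sigma^2}.
\]
\end{lemma}
\begin{proof}
For real $x$ we have $|1+jx|\leq e^{x^2/2}$ and $|\log(1+jx)-jx-x^2/2|\leq|x|^3/3$. Also, $\sum y_l^2-V(\zeta)=\frac12\re\sum\zeta_l^2e^{2j\omega_lt}$ has norm at most $Ca\sigma$, by (\ref{eq:MV}). Now use $|e^p-e^q|\leq|p-q|\max\{|e^p|,|e^q|\}$.
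\end{proof}

The next lemma is a form of Chatterjee's second-order Poincar\'e inequality \cite{Chatterjee}.

\begin{lemma}
\label{lem:clt}
Let $\xi$ be a standard Gaussian vector and let $f$ be smooth, with $\E f(\xi)=0$, $|\nabla f|\leq L_1$, and Hessian of operator norm at most $L_2$. With $V=\E f(\xi)^2$,
\[
|\E e^{jf(\xi)}-e^{-V/2}|\leq L_1L_2.
\]
\end{lemma}
\begin{proof}
Let $\xi'$ be an independent copy of $\xi$, and put
\[
\Gamma(\xi)=\int_0^1\nabla f(\xi)\cdot\E_{\xi'}\nabla f\big(s\xi+\sqrt{1-s^2}\xi'\big)\,ds.
\]
The Gaussian covariance identity gives $\E\Gamma=V$ and $\E fe^{j\lambda f}=j\lambda\E\Gamma e^{j\lambda f}$. The function $\Gamma$ is $2L_1L_2$-Lipschitz, so $\E|\Gamma-V|\leq2L_1L_2$. Hence $\phi(\lambda)=\E e^{j\lambda f}$ satisfies $|\phi'+\lambda V\phi|\leq2\lambda L_1L_2$. Integrate over $[0,1]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
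The plan is to use three groups of modes. The first produces a signal $\chi(t)$. The other two are correlated so that the variance of their sum follows $\chi$. We choose the correlation row by row, as in Littlewood's lower bound for bilinear forms \cite{Littlewood}.

Let $\Delta$ be the supremum of $|\av{\cos z}-e^{-1/2}|$ over the phases; it is attained. We may assume $\Delta\leq1/10$. Put $h=H/\tau$. Constants may depend on $\nu_1,\nu_2,M$. Among the terms named in the proposition, select a set $\mathcal M$ with $1/M\leq\sum_{\mathcal M}\alpha_l^2\leq2/M$ and all $\alpha_l>0$. Put $a_l=\alpha_l/4$. The \emph{mass} of a subset of $\mathcal M$ is the sum of its $a_l^2$, and $\sigma^2$ is the mass of $\mathcal M$. Call $\zeta$ \emph{admissible} if it is supported on $\mathcal M$ and $|\zeta_l|\leq a_l$.

\subsubsection*{From phases to amplitudes}
Given an admissible $\zeta$, draw the phases independently. For $l\in\mathcal M$, give $\theta_l$ the density $(1+\beta_l\cos(\theta-\arg\zeta_l))/(2\pi)$, where $\beta_l=|\zeta_l|\mathcal J_0(\alpha_l)/\mathcal J_1(\alpha_l)$ and $\mathcal J_0,\mathcal J_1$ are Bessel functions. Since $\mathcal J_1(\alpha)\geq\alpha/4$ on $[0,1]$, we have $0\leq\beta_l\leq1$. The other phases are uniform on their ranges. By the Jacobi-Anger expansion,
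\[
\E e^{j\alpha_l\cos(\omega_lt+\theta_l)}=\mathcal J_0(\alpha_l)(1+jy_l(t)),\qquad l\in\mathcal M.
\]
So $\E\av{\cos z}=Q\,\re\av{\Pi_\zeta}$, where the real number $Q$ does not depend on $\zeta$. Taking $\zeta=0$ gives $|Q-e^{-1/2}|\leq\Delta$, and thus $Q\geq1/2$. It follows that
\begin{equation}
|\re\av{\Pi_\zeta}-1|\leq4\Delta\qquad\text{for all admissible }\zeta.
\label{eq:B1}
\end{equation}

\subsubsection*{Reduction to separated frequencies}
Let $\eta=\eta_0h^{-1/2}$ and $\gamma=1/(\eta H)$. The constant $\eta_0\in(0,1]$ will be fixed at the end, and the constants $c,C$ below do not depend on it. The constant in the hypothesis on $\tau$ is chosen after $\eta_0$, so we may assume $\gamma\leq\nu_1$.

Cut $[\nu_1,\nu_2]$ into cells of length $\gamma$. In each cell, order the modes of $\mathcal M$ by decreasing $a_l$. Call the first one the leader, and pair the first with the second, the third with the fourth, and so on. The modes that are not leaders have mass at most $2\sum_{\text{pairs}}a_pa_q$.

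Suppose first that $\sum_{\text{pairs}}a_pa_q\geq\sigma^2/4$. Give each pair the amplitudes $\zeta_p=a_pe^{j\vartheta}$ and $\zeta_q=\mp a_qe^{j\vartheta}$, with an independent uniform $\vartheta$ for each pair and a common sign. Set the other amplitudes to zero. Then
\[
\E\Pi_\zeta=\prod_{\text{pairs}}(1\pm v_{pq}),\qquad v_{pq}(t)=\tfrac12a_pa_q\cos(\omega_p-\omega_q)t.
\]
We have $\sum v_{pq}^2\leq C/\tau$, and $\sum v_{pq}\geq c$ for $0\leq t\leq1/\gamma=\eta H$. Average over the sign, and use (\ref{eq:B1}) and $1+x\geq e^{x-x^2}$ for $|x|\leq1/2$:
\[
1+4\Delta\geq e^{-C/\tau}\av{\cosh\textstyle\sum v_{pq}}\geq e^{-C/\tau}(1+c\eta).
\]
So $\Delta\geq c\eta_0h^{-1/2}-C/\tau$, which proves the proposition in this case.

Otherwise the leaders have mass at least $\sigma^2/2$. The leaders of the even cells, or those of the odd cells, form a set $\mathcal S$ of mass at least $\sigma^2/4$. The numbers $\pm\omega_l$, $l\in\mathcal S$, are at least $\gamma$ apart. For admissible $\zeta$ supported on $\mathcal S$, Lemma~\ref{lem:prod}, (\ref{eq:B1}), and (\ref{eq:MV}) give
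\begin{equation}
|\av{\cos y_\zeta}-e^{-V(\zeta)/2}|\leq4\Delta+C\tau^{-1/2},\qquad|\av{y_\zeta^2}-V(\zeta)|\leq C\eta.
\label{eq:B2}
\end{equation}

\subsubsection*{The first group}
Split $\mathcal S$ into sets $\mathcal A$ and $\mathcal S'$, each of mass at least $c$. Let $y_{\mathcal A}=\sum_{r\in\mathcal A}a_r\cos(\omega_rt+\vartheta_r)$, with independent uniform phases, and let $\chi=\cos y_{\mathcal A}$. For $l\in\mathcal S'$, put
\[
Y_l=\sum_{p\in\mathcal S',\,p\neq l}a_p^2|\tilde\chi(\omega_l-\omega_p)|^2.
\]
Expand $\chi(t)$ in a Fourier series in the phases. For $r\neq s$, the coefficient of $e^{j(\vartheta_r-\vartheta_s)}$ is
\[
-\mathcal J_1(a_r)\mathcal J_1(a_s)\prod_{i\in\mathcal A\setminus\{r,s\}}\mathcal J_0(a_i)\;e^{j(\omega_r-\omega_s)t},
\]
which has modulus at least $ca_ra_s$. With $\kappa(\omega)=|\av{e^{j\omega t}}|^2$, Bessel's inequality in the phases gives
\[
\E|\tilde\chi(\omega)|^2\geq c\sum_{r\neq s}a_r^2a_s^2\,\kappa(\omega+\omega_r-\omega_s).
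\]
Let $\mathcal U\subset\mathcal S'$ have at least half the mass of $\mathcal S'$. Then
\[
\sum_{l\in\mathcal U}a_l^2\,\E Y_l\geq c\sum_{l\neq p\in\mathcal U}\ \sum_{r\neq s\in\mathcal A}a_l^2a_p^2a_r^2a_s^2\,\kappa(\omega_l-\omega_p+\omega_r-\omega_s).
\]
Put $R_{\mathcal U}(t)=\sum_{\mathcal U}a_l^2e^{j\omega_lt}$, and define $R_{\mathcal A}$ likewise. If the terms with $l=p$ or $r=s$ are included, the last sum equals
\[
\frac1{H^2}\int_0^H\!\!\int_0^H|R_{\mathcal U}(t-t')|^2|R_{\mathcal A}(t-t')|^2\,dt\,dt'\geq\frac cH,
\]
since both factors are at least $c$ when $|t-t'|\leq1/\nu_2$. The included terms add up to at most $C/\tau^2$, because $a_l^2\leq C/\tau$ and $\sum_{s\in\mathcal S}\kappa(\omega-\omega_s)\leq C$ by (\ref{eq:bessel}). This is negligible compared with $1/H=1/(h\tau)$. Hence $\sum_{\mathcal U}a_l^2\,\E Y_l\geq c_2/H$ for every such $\mathcal U$. Since masses are less than one, the modes with $\E Y_l\geq c_2/H$ must carry at least half the mass of $\mathcal S'$.

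By (\ref{eq:bessel}), $\sqrt{Y_l}$ is a seminorm of $\chi$ bounded by $C\tau^{-1/2}\|\chi\|$. By (\ref{eq:MV}), the map from the phases to $\chi$ is $C\tau^{-1/2}$-Lipschitz in that norm. So $\sqrt{Y_l}$ has variance at most $C/\tau^2$. By Chebyshev's inequality, each of the modes just found has $Y_l\geq c_2/(4H)$ with probability at least $1/2$.

Next, put each mode of $\mathcal S'$ into a set $\mathcal B$ independently with probability $1/2$. For given phases and $l$, with probability at least $1/4$ we have $l\notin\mathcal B$ and the terms with $p\in\mathcal B$ make up at least half of $Y_l$. Taking the expected mass, we can fix the phases, the set $\mathcal B$, and a set $\mathcal C\subset\mathcal S'\setminus\mathcal B$ of mass at least $c$, such that
\begin{equation}
\sum_{p\in\mathcal B}a_p^2|\tilde\chi(\omega_l-\omega_p)|^2\geq c/H\qquad\text{for all }l\in\mathcal C.
\label{eq:B3}
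\end{equation}

\subsubsection*{The correlated groups}
Let $f_1,f_2,\ldots$ be the functions $\frac12a_p\cos\omega_pt$ and $\frac12a_p\sin\omega_pt$, $p\in\mathcal B$. By (\ref{eq:B3}), for each $l\in\mathcal C$ we can choose $\phi_l$ among $\cos\omega_lt$ and $\sin\omega_lt$ so that the vector $r_l=(\av{\chi\phi_lf_i})_i$ has $|r_l|^2\geq c/H$. Put $e_l=r_l/|r_l|$. For any real vector $q$, (\ref{eq:bessel}) and (\ref{eq:MV}) give
\begin{equation}
\sum_{l\in\mathcal C}(e_l\cdot q)^2\leq CH\Big\|\chi\sum_iq_if_i\Big\|^2\leq Ch|q|^2.
\label{eq:B4}
\end{equation}
With a standard Gaussian vector $\xi$, define
\[
X_\pm(t)=\sum_i\sin(\xi_i)f_i(t)\pm\sum_{l\in\mathcal C}a_l\sin(e_l\cdot\xi)\phi_l(t),\qquad V_\pm(t)=\E X_\pm(t)^2.
\]
Jointly Gaussian standard variables with correlation $\varrho$ satisfy $\E\sin\xi_1\sin\xi_2=e^{-1}\sinh\varrho$. Since $r_{li}$ and $e_{li}$ have the same sign,
\begin{equation}
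\av{\chi(V_+-V_-)}=\frac4e\sum_{l\in\mathcal C}a_l\sum_ir_{li}\sinh e_{li}\geq\frac4e\sum_{l\in\mathcal C}a_l|r_l|\geq ch^{-1/2}.
\label{eq:B5}
\end{equation}
In the last step we used $\sum_{\mathcal C}a_l\geq\sum_{\mathcal C}a_l^2/\max a_l\geq c\sqrt\tau$.

\subsubsection*{Comparison with the defect}
It remains to bound the left side of (\ref{eq:B5}) in terms of $\Delta$. For each $\xi$, both $X_+$ and $X_-$ have the form $y_\zeta$ with $\zeta$ admissible, and they share the value $V_\xi$ of $V(\zeta)$. Put $\bar V=\E V_\xi\leq1$. By (\ref{eq:B4}), $V_\xi$ is $C\sqrt{h/\tau}$-Lipschitz in $\xi$, so
\[
|\E e^{-V_\xi/2}-e^{-\bar V/2}|\leq C\sqrt{h/\tau}.
\]
Again by (\ref{eq:B4}), $X_\pm(t)$ has gradient at most $C\sqrt h$ and Hessian at most $Ch\tau^{-1/2}$ as a function of $\xi$. Lemma~\ref{lem:clt} gives
\[
|\E e^{jX_\pm(t)}-e^{-V_\pm(t)/2}|\leq Ch^{3/2}\tau^{-1/2}\qquad\text{for all }t.
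\]
Apply (\ref{eq:B2}) to $X_\pm$ and to $y_{\mathcal A}+X_\pm$, and take expectations. With $\Delta'=4\Delta+Ch^{3/2}\tau^{-1/2}$, we obtain
\begin{gather*}
|\av{e^{-V_\pm/2}}-e^{-\bar V/2}|\leq\Delta',\qquad|\av{V_\pm}-\bar V|\leq C\eta,\\
|\av{\chi(e^{-V_+/2}-e^{-V_-/2})}|\leq2\Delta'.
\end{gather*}
The function
\[
\Phi(V)=e^{-V/2}-e^{-\bar V/2}+\tfrac12e^{-\bar V/2}(V-\bar V)
\]
is nonnegative, by convexity. Since $|\chi|\leq1$, the first two bounds give
\[
|\av{\chi\Phi(V_\pm)}|\leq\av{\Phi(V_\pm)}\leq\Delta'+C\eta.
\]
Now multiply the identity
\[
\tfrac12e^{-\bar V/2}(V_+-V_-)=\Phi(V_+)-\Phi(V_-)-(e^{-V_+/2}-e^{-V_-/2})
\]
by $\chi$ and average. By (\ref{eq:B5}),
\[
ch^{-1/2}\leq C\left(\Delta+h^{3/2}\tau^{-1/2}+\eta_0h^{-1/2}\right).
\]
Choose first $\eta_0$ small and then $\tau/h^4$ large. The last two terms are absorbed, and $\Delta\geq ch^{-1/2}$. \qed

\section{Proof of Proposition~\ref{prop:upper}}
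\label{app:upper}
Draw the $\omega_l$ independently and uniformly from the disjoint intervals $|\omega-l\omega_*|\leq d\omega_*$. This is the model of \cite{Berkes,BBR}. The idea of combining random frequencies with a random splitting, in order to treat all coefficients at once, is Bourgain's \cite{Bourgain}. The frequencies are always at least $\omega_*/2$ apart, so (\ref{eq:bessel}) and Lemma~\ref{lem:prod} apply for $H\geq\tau$.

It suffices to treat integer $\lambda$. For now, fix $\lambda$ and write $a_l$ for $\lambda a_l$. Then $\sigma^2\triangleq\sum a_l^2\leq M\lambda^2$ and $a_l^2\leq M\lambda^2/\tau$. Suprema in $\zeta$ are over $|\zeta_l|\leq a_l$. By Lemma~\ref{lem:prod}, it is enough to bound
\[
Z(H)\triangleq\sup_\zeta|\av{\Pi_\zeta}-1|.
\]

\subsubsection*{Replacing worst-case amplitudes by random signs}
Put $\delta=\pi/(d\omega_*H)=2\tau/(dH)$. Plancherel's theorem gives $\int|\tilde\psi|^2d\omega=2\pi\|\psi\|^2/H$. So, for fixed $\psi$ and any set $\mathcal U$ of modes,
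\begin{equation}
\E\sum_{l\in\mathcal U}a_l|\tilde\psi(\omega_l)|\leq\sigma_{\mathcal U}\sqrt\delta\,\|\psi\|,\qquad\sigma_{\mathcal U}^2=\sum_{l\in\mathcal U}a_l^2.
\label{eq:C1}
\end{equation}
Let $z_{\mathcal U}(t)=\sum_{\mathcal U}\varepsilon_la_l\phi(\omega_lt)$, where the $\varepsilon_l$ are independent signs and an independent fair coin decides whether $\phi$ is $\cos$ or $\sin$. We claim that, for a fixed compact family $\Psi\subset L_2[0,H]$,
\begin{equation}
\E\sup_{\psi\in\Psi,\,\zeta}\Big|\Big\langle\psi\sum_{l\in\mathcal U}y_l\Big\rangle\Big|
\leq4\sigma_{\mathcal U}\sqrt\delta\sup_\Psi\|\psi\|+8\,\E\sup_\Psi|\av{\psi z_{\mathcal U}}|.
\label{eq:C2}
\end{equation}
Indeed, the quantity under the supremum is at most the sum of four expressions $\sum_l|t_l(\psi)|$. Here $t_l(\psi)=a_l\av{\psi'\phi(\omega_lt)}$, where $\psi'$ is the real or imaginary part of $\psi$ and $\phi$ is $\cos$ or $\sin$. Symmetrization and the contraction principle \cite{LT,BLM} give
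\begin{align*}
\E\sup_\Psi\sum_l|t_l|&\leq\sup_\Psi\E\sum_l|t_l|+2\,\E\sup_\Psi\sum_l\varepsilon_l|t_l|\\
&\leq\sup_\Psi\E\sum_l|t_l|+2\,\E\sup_\Psi\sum_l\varepsilon_lt_l.
\end{align*}
Use (\ref{eq:C1}) and add the four bounds.

\subsubsection*{The mean of $Z$}
Give the modes independent labels $n_l\in\{1,2,\ldots,\infty\}$, with $n_l=r$ having probability $p_r=r^{-3/2}/6$ for finite $r$. The probability $q_r$ that $n_l>r$ is at least $1/2$, and $q_0=1$. Let $z_r$ and $\sigma_r$ be $z_{\mathcal U}$ and $\sigma_{\mathcal U}$ for $\mathcal U=\{l:n_l=r\}$, with a separate coin for each $r$. For $0\leq s\leq1$, put
\[
W_r=z_1\cdots z_r,\quad W_0=1,\qquad\Pi_r(s)=\prod_{n_l>r}\left(1+\frac{jsy_l}{q_r}\right).
\]
Then $|\Pi_r|\leq L\triangleq e^{2\sigma^2}$. Averaging over the signs and then over the labels shows that both $\E\|W_r\|^2$ and $\E\sigma_r^2\|W_{r-1}\|^2$ are at most
\[
\E\,\sigma_1^2\cdots\sigma_r^2\leq\sigma^{2r}p_1\cdots p_r\triangleq Q_r^2.
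\]
The last inequality holds because a mode has only one label.

Let $\E_r$ denote expectation over the labels $n_l\geq r$, given which modes have such labels. By independence of the labels,
\[
\frac{d}{ds}\Pi_{r-1}(s)=\frac j{p_r}\,\E_r\Big[\Pi_r(s)\sum_{n_l=r}y_l\Big].
\]
Define $G_r(s)=\E\sup_\zeta|\av{W_r(\Pi_r(s)-1)}|$. Multiply the identity by $W_{r-1}$, on which $\E_r$ does not act, and integrate in $s$. Jensen's inequality gives
\[
G_{r-1}(s)\leq\frac1{p_r}\int_0^s\E\sup_\zeta\Big|\Big\langle W_{r-1}\Pi_r(s')\sum_{n_l=r}y_l\Big\rangle\Big|\,ds'.
\]
Given the labels, the family $\{W_{r-1}\Pi_r(s')\}_\zeta$ is independent of the frequencies with label $r$, so (\ref{eq:C2}) applies conditionally. Also, $\E|\av{W_r}|\leq\sqrt\delta\,Q_r$ by (\ref{eq:C1}). Therefore
\[
G_{r-1}(s)\leq\frac1{p_r}\int_0^s\left(12L\sqrt\delta\,Q_r+8G_r(s')\right)ds'.
\]
We iterate this inequality. We have $G_r\leq2LQ_r$ and
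\[
\frac{8^rQ_r}{r!\,p_1\cdots p_r}=\frac{(8\sqrt6\,\sigma)^r}{(r!)^{1/4}}\leq2^{-r}\exp\left(\tfrac14(40\sigma)^4\right).
\]
So the remainder tends to zero, and
\begin{equation}
\E Z(H)=G_0(1)\leq12L\sqrt\delta\sum_{r\geq1}\frac{8^{r-1}Q_r}{r!\,p_1\cdots p_r}\leq e^{C\lambda^4}\sqrt{\tau/H}.
\label{eq:C3}
\end{equation}

\subsubsection*{One choice of frequencies for all $H$ and $\lambda$}
Let $Z_l$ be defined as $Z$, with the constraint $\zeta_l=0$. It does not depend on $\omega_l$. Let $\zeta$ be a maximizer for $Z$, and let $\Pi^{(l)}$ be $\Pi_\zeta$ without its $l$th factor. Then $\Pi^{(l)}=\Pi_\zeta-jy_l\Pi^{(l)}$, and so
\[
0\leq Z-Z_l\leq|\av{y_l\Pi^{(l)}}|\leq|\av{y_l\Pi_\zeta}|+a_l^2e^{\sigma^2/2}.
\]
By (\ref{eq:bessel}), $\sum_l(Z-Z_l)^2\leq e^{C_1\lambda^2}/\tau$, where we may take $C_1\geq2$. The Efron-Stein inequality \cite{BLM}, $\mathrm{Var}\,Z\leq\sum_l\E(Z-Z_l)^2$, gives the same bound for the variance.

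We now show the dependence on $\lambda$ by writing $Z^\lambda$. The random variable
\[
\sum_{\lambda=1}^\infty e^{-2C_1\lambda^2}\sum_{1\leq2^i\leq\tau}2^i\left(Z^\lambda(2^i\tau)-\E Z^\lambda(2^i\tau)\right)^2
\]
has mean at most one. Fix frequencies for which it is at most one. By (\ref{eq:C3}),
\[
Z^\lambda(2^i\tau)\leq e^{C\lambda^4}2^{-i/2}\qquad\text{for all }\lambda\text{ and }1\leq2^i\leq\tau.
\]
A time shift only rotates the $\zeta_l$, so the same bound holds on every interval of length $2^i\tau$.

Let $2^m$ be the largest power of two not exceeding $\tau$. Any $[0,H]$ splits into intervals of length $2^m\tau$, at most one interval of each length $2^i\tau$ with $0\leq i<m$, and a remainder shorter than $\tau$. For $H\geq\tau$ we obtain
\[
HZ^\lambda(H)\leq e^{C\lambda^4}\Big(2^{-m/2}H+\sum_{1\leq2^i\leq H/\tau}2^{i/2}\tau+\tau\Big).
\]
Hence $Z^\lambda(H)\leq e^{C\lambda^4}(\tau^{-1/2}+\sqrt{\tau/H})$, and Lemma~\ref{lem:prod} completes the proof. \qed

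\begin{thebibliography}{99}
\bibitem{SDD} H. Sandberg, J.-C. Delvenne, and J. C. Doyle. The statistical mechanics of fluctuation-dissipation and measurement back action. arXiv preprint, November 2006.
\bibitem{SDD2} H. Sandberg, J.-C. Delvenne, and J. C. Doyle. On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements. \emph{IEEE Trans. Automat. Control}, 56, 2011. arXiv:1009.2830.
\bibitem{FKM} G. W. Ford, M. Kac, and P. Mazur. Statistical mechanics of assemblies of coupled oscillators. \emph{J. Math. Phys.}, 6, 1965.
\bibitem{Kac} M. Kac. \emph{Statistical Independence in Probability, Analysis and Number Theory}. MAA, 1959.
\bibitem{Erdos} P. Erd\H os. On trigonometric sums with gaps. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 7, 1962.
\bibitem{SZ} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91, 1954.
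\bibitem{AP} J. Angst and G. Poly. Variations on Salem--Zygmund results for random trigonometric polynomials. Application to almost sure nodal asymptotics. arXiv:1912.09928.
\bibitem{Berkes} I. Berkes. A central limit theorem for trigonometric series with small gaps. \emph{Z. Wahrsch. Verw. Gebiete}, 47, 1979.
\bibitem{Fukuyama} K. Fukuyama. A central limit theorem for trigonometric series with bounded gaps. \emph{Probab. Theory Related Fields}, 149, 2011.
\bibitem{BBR} A. Bazarova, I. Berkes, and M. Raseta. On trigonometric sums with random frequencies. \emph{Studia Sci. Math. Hungar.}, 55, 2018.
\bibitem{BG} S. G. Bobkov and F. G\"otze. Concentration inequalities and limit theorems for randomized sums. \emph{Probab. Theory Related Fields}, 137, 2007.
\bibitem{BM} D. Bartl and S. Mendelson. Empirical approximation of the gaussian distribution in $\mathbb R^d$. arXiv:2309.02013.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.} (2), 8, 1974.
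\bibitem{SZ47} R. Salem and A. Zygmund. On lacunary trigonometric series. \emph{Proc. Nat. Acad. Sci. USA}, 33, 1947.
\bibitem{McLeish} D. L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2, 1974.
\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.
\bibitem{Littlewood} J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. \emph{Quart. J. Math.}, 1, 1930.
\bibitem{Bourgain} J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. \emph{Acta Math.}, 162, 1989.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\end{document}
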